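# An Elementary Proof of the Error Bound for Structure-Preserving Reconstruction of Hamiltonian Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the error bound of Wu, Qin, and Xiu for least squares reconstruction of an unknown Hamiltonian. The original proof depends on the matrix Chernoff inequality. Here that inequality is replaced by a multinomial count. Each sample is converted into a contraction whose mean is a multiple of the identity, and in any product of these contractions the factors occurring only once are averaged out. The bound is obtained under the original hypotheses, with smaller constants and with no dimensional factor in the term caused by inexact time derivatives.

**Key words.** Hamiltonian reconstruction, random least squares, Gram matrix, error estimate

## 1. Introduction

Learning a Hamiltonian system from observations continues to attract attention; see, for example, [7, 8]. In the method of Wu, Qin, and Xiu [13], the gradient of the Hamiltonian is fitted by least squares in a space of gradient fields, so that the learned system is again Hamiltonian. Their main result, [13, Theorem 3.4], bounds the expected error of this fit for independent samples. Its proof adapts the scalar theory of Cohen, Davenport, and Leviatan [6]. That theory has also been extended to bounded deterministic noise [5] and to weighted sampling (cf. the survey [1]).

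The difficult step in these analyses is to show that a random Gram matrix is unlikely to have a small eigenvalue. In [6], and hence in [13], this step is delegated to the matrix Chernoff inequality, whose standard proofs use the Golden–Thompson inequality [2] or Lieb's concavity theorem [11]. More elementary approaches exist. Tropp [12] estimates expected norms through symmetrization and a matrix Khintchine inequality. Mackey, Jordan, Chen, Farrell, and Tropp [10, Theorem 4.1] obtain a tail bound strong enough for the present purpose. Theirs is the most elementary earlier route known to us. It requires an exchangeable pair, a mean value trace inequality derived from Klein's inequality, and a differential inequality for the trace moment generating function.

In this paper, we prove the theorem of [13] without any of these tools. We expand a matrix exponential in its power series and bound each term using the fact that a product of $N\times N$ contractions has trace at most $N$. The resulting scalar series factors exactly. Since matrix factors never have to be reordered, noncommutativity causes no work.

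Several ingredients are borrowed. Applying Markov's inequality to a trace exponential is due to Ahlswede and Winter [2]. Exploiting letters that occur once in a random word goes back to the trace method for random graphs of Broder and Shamir [4] and Alon and Roichman [3]. The passage from stability to accuracy uses the splitting and the variance calculation of [6], and noise terms free of the dimension are familiar in the scalar setting [1, 5]. Our contribution is the proof of the stability estimate, Lemma 3.1, by contractions and a multinomial count, which we have not seen elsewhere.

## 2. Preliminaries

We first recall the setting of [13]. Throughout, $|\cdot|$ denotes the Euclidean norm of a vector and $\|\cdot\|$ the spectral norm of a matrix. A *contraction* is a matrix of norm at most one.

### 2.1. Hamiltonian Systems

The system to be identified is

$$
\frac{d\mathbf u}{dt}=\mathbf J^{-1}\nabla H(\mathbf u),\qquad
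\mathbf J=\begin{pmatrix}\mathbf 0&\mathbf I_d\\-\mathbf I_d&\mathbf 0\end{pmatrix},
$$

on a domain $D\subset\mathbb R^{2d}$. The matrix $\mathbf J$ is orthogonal and skew-symmetric. We fix a probability measure $\omega$ on $D$ and write $\|\mathbf v\|_\omega^2=\int_D|\mathbf v|^2\,d\omega$. The unknown $H$ lies in $\mathbb H^1_\omega(D)$, so that $H$ and $\nabla H$ are square integrable.

### 2.2. Data and Problem Setup

The data are $K$ pairs $\{\mathbf x_k,\dot{\mathbf x}_k\}$, consisting of states $\mathbf x_k\in D$ and approximate time derivatives

$$
\dot{\mathbf x}_k=\mathbf J^{-1}\nabla H(\mathbf x_k)+\boldsymbol\tau_k,\qquad |\boldsymbol\tau_k|\le\tau_\infty,\qquad k=1,\dots,K. \tag{2.1}
$$

Apart from this bound, the errors $\boldsymbol\tau_k$ are arbitrary and may depend on the whole sample.

## 3. The Main Result

### 3.1. Algorithm

Let $\mathbb W\subset\mathbb H^1_\omega(D)$ have finite dimension, and put $\mathbb V=\{\nabla h:h\in\mathbb W\}$ and $N=\dim\mathbb V$, where $1\le N<K$. The method of [13] computes

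$$
\nabla\widetilde H\in\operatorname*{argmin}_{\mathbf v\in\mathbb V}\ \sum_{k=1}^K|\mathbf J\dot{\mathbf x}_k-\mathbf v(\mathbf x_k)|^2 . \tag{3.1}
$$

If the minimizer is not unique, any measurable choice is allowed. The learned system $d\mathbf u/dt=\mathbf J^{-1}\nabla\widetilde H(\mathbf u)$ conserves a differentiable $\widetilde H$, because $\nabla\widetilde H\cdot\mathbf J^{-1}\nabla\widetilde H=0$.

### 3.2. Analysis

#### 3.2.1. Assumptions

As in [13], the states $\mathbf x_1,\dots,\mathbf x_K$ are independent with law $\omega$. Choose an $L^2_\omega$-orthonormal basis $\nabla\phi_1,\dots,\nabla\phi_N$ of $\mathbb V$, and let $\Phi(\mathbf x)$ be the $2d\times N$ matrix with these columns. We assume that

$$
\kappa:=\sup_{\mathbf x\in D}\sum_{j=1}^N|\nabla\phi_j(\mathbf x)|^2
$$

is finite. This is the quantity $\mathscr K_N$ of [13]. We then have

$$
\int_D\Phi^\top\Phi\,d\omega=\mathbf I,\qquad \|\Phi(\mathbf x)\|^2\le\kappa,\qquad N\le\kappa . \tag{3.2}
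$$

The first relation is orthonormality. The second bounds the spectral norm by the Frobenius norm, and the third follows by taking the trace of the first. With $\Phi_k=\Phi(\mathbf x_k)$, the Gram matrix of (3.1) is

$$
\mathbf A=\frac1K\sum_{k=1}^K\Phi_k^\top\Phi_k .
$$

#### 3.2.2. Stability

Only the smallest eigenvalue of $\mathbf A$ matters for the error bound, so the two-sided estimate of [13] is not needed.

**Lemma 3.1.** *Let $\mathcal B$ be the event that $\mathbf A$ has an eigenvalue smaller than $1/2$. Then*

$$
\operatorname{Prob}(\mathcal B)\le Ne^{-K/(8\kappa)} .
$$

*Proof.* Set

$$
\mathbf Y_k=\mathbf I-\frac2\kappa\Phi_k^\top\Phi_k,\qquad \mathbf S=\sum_{k=1}^K\mathbf Y_k,\qquad \mu=1-\frac2\kappa .
$$

By (3.2), the $\mathbf Y_k$ are independent symmetric contractions with mean $\mu\mathbf I$. We claim that, for $t>0$,

$$
\mathbb E\operatorname{tr}e^{t\mathbf S}\le N\Big(1+\mu t+\frac{t^2}{2!}+\frac{t^3}{3!}+\cdots\Big)^K=N\Big(e^t-\frac{2t}\kappa\Big)^K. \tag{3.3}
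$$

If $N=1$, the left side equals $\prod_k\mathbb E\,e^{t\mathbf Y_k}$, and (3.3) follows from the power series of each factor. Suppose then that $N\ge2$, so that $\mu\ge0$ by (3.2). Expand

$$
\mathbb E\operatorname{tr}e^{t\mathbf S}=\sum_{\ell\ge0}\frac{t^\ell}{\ell!}\sum_{k_1,\dots,k_\ell=1}^K\mathbb E\operatorname{tr}(\mathbf Y_{k_1}\cdots\mathbf Y_{k_\ell}).
$$

Termwise expectation is justified because every trace on the right is at most $N$ in absolute value.

Consider a product in which $\mathbf Y_k$ occurs $m_k$ times, and let $s(\mathbf m)$ be the number of indices $k$ with $m_k=1$. A factor occurring once is independent of all the other factors, and the product is linear in it. It can therefore be replaced by its mean $\mu\mathbf I$. After these replacements we are left with $\mu^{s(\mathbf m)}$ times a product of contractions, so

$$
\mathbb E\operatorname{tr}(\mathbf Y_{k_1}\cdots\mathbf Y_{k_\ell})\le N\mu^{s(\mathbf m)},
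$$

with the convention $0^0=1$. There are $\ell!/(m_1!\cdots m_K!)$ products with the given multiplicities. Hence

$$
\mathbb E\operatorname{tr}e^{t\mathbf S}\le N\sum_{m_1,\dots,m_K\ge0}\mu^{s(\mathbf m)}\prod_{k=1}^K\frac{t^{m_k}}{m_k!},
$$

and this sum factors over $k$ to give (3.3).

On $\mathcal B$, the matrix $\mathbf S=K(\mathbf I-2\mathbf A/\kappa)$ has an eigenvalue greater than $K-K/\kappa$. Since $e^{t\mathbf S}$ is always positive definite, Markov's inequality and (3.3) yield

$$
\operatorname{Prob}(\mathcal B)\le e^{-tK+tK/\kappa}\,\mathbb E\operatorname{tr}e^{t\mathbf S}
\le Ne^{tK/\kappa}\Big(1-\frac{2te^{-t}}\kappa\Big)^K
\le Ne^{-t(2e^{-t}-1)K/\kappa}.
$$

Take $t=1/4$ and use $e^{-1/4}\ge3/4$. $\square$

*Remark 3.1.* The choice of $\mathbf Y_k$ is what makes so crude a bound sufficient. For the centered contractions $(\mathbf I-\Phi_k^\top\Phi_k)/\kappa$, the same count gives an exponent of order only $K/\kappa^2$.

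#### 3.2.3. Error bound

Let $\Pi_{\mathbb V}$ be the $L^2_\omega$-orthogonal projection onto $\mathbb V$. For $L>0$, let $\mathbf T_L(\mathbf z)=L\mathbf z/\max\{|\mathbf z|,L\}$.

**Theorem 3.2.** *Suppose that $|\nabla H|\le L$ holds $\omega$-almost everywhere. Then*

$$
\mathbb E\big\|\nabla H-\mathbf T_L(\nabla\widetilde H)\big\|_\omega^2
\le\Big(1+\frac{8\kappa}K\Big)\big\|\nabla H-\Pi_{\mathbb V}\nabla H\big\|_\omega^2+4L^2Ne^{-K/(8\kappa)}+4\tau_\infty^2 . \tag{3.4}
$$

*In particular, if $r>0$ and*

$$
\kappa\le\lambda\frac K{\log K},\qquad \lambda=\frac{3\log(3/2)-1}{2+2r}, \tag{3.5}
$$

*then*

$$
\mathbb E\big\|\nabla H-\mathbf T_L(\nabla\widetilde H)\big\|_\omega^2
\le\Big(1+\frac{8\lambda}{\log K}\Big)\big\|\nabla H-\Pi_{\mathbb V}\nabla H\big\|_\omega^2+\frac{4L^2}{K^r}+4\tau_\infty^2 . \tag{3.6}
$$

The proof is given in Appendix A.

Theorem 3.4 of [13] has the same hypothesis (3.5) and the same first term as (3.6). Its last two terms are $8L^2/K^r$ and $8N\tau_\infty^2$, so it follows at once from (3.6).

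The consequences drawn in [13] carry over in the same way.

**Corollary 3.3.** *Assume (3.5), and let $L$ be a deterministic constant that almost surely bounds both $|\nabla H|$ and $|\nabla\widetilde H|$ on $D$. Denote the right side of (3.6) by $R$. Then $\mathbb E\|\nabla H-\nabla\widetilde H\|_\omega^2\le R$. If, in addition, $D$ is a bounded connected open Lipschitz set and $\omega$ is its normalized Lebesgue measure, then*

$$
\mathbb E\min_{C\in\mathbb R}\|H-\widetilde H-C\|_\omega^2\le C_DR,
$$

*where $C_D$ depends only on $D$.*

*Proof.* The map $\mathbf T_L$ leaves $\nabla\widetilde H$ unchanged, which gives the first assertion. On the stated domains, Poincaré's inequality [9] says that $\|h-\int_Dh\,d\omega\|_\omega^2\le C_D\|\nabla h\|_\omega^2$ for all $h\in\mathbb H^1_\omega(D)$. Apply it to $h=H-\widetilde H$. $\square$

## 4. An Example

An exactly solvable case shows how little the count in Lemma 3.1 can lose. Let $D=(0,1)^2$ with the uniform measure, and cut $D$ into $N\ge2$ strips $D_1,\dots,D_N$ of equal width in the first coordinate. Let $\mathbb W$ consist of the continuous functions of that coordinate which are affine on each strip. The fields $\sqrt N\,\mathbf 1_{D_j}(1,0)^\top$ form an orthonormal basis of $\mathbb V$, and $\kappa=N$.

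Each $\mathbf Y_k$ now changes the sign of one uniformly chosen coordinate of $\mathbb R^N$. Therefore

$$
\mathbb E\operatorname{tr}e^{t\mathbf S}=N\Big(\frac{N-1}Ne^t+\frac1Ne^{-t}\Big)^K=N\Big(e^t-\frac{2\sinh t}\kappa\Big)^K,
$$

which differs from the bound (3.3) only in having $\sinh t$ in place of $t$ in the numerator. Moreover, $\mathbf A$ is singular whenever $D_1$ receives no sample, an event of probability $(1-1/\kappa)^K\ge4^{-K/\kappa}$. The order $K/\kappa$ of the exponent in Lemma 3.1 thus cannot be improved.

## 5. Conclusion

The error bound of Wu, Qin, and Xiu follows, with improved constants, from a multinomial expansion, Markov's inequality, and the normal equations. General matrix concentration theory can be avoided because, in an orthonormal basis, each sample contributes a matrix with scalar mean. The argument relies on this feature and treats only the lower end of the spectrum, which is all that the error bound requires.

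## Appendix A. Proof of Theorem 3.2

The decomposition below follows [6, 13]. We treat the approximation error and the derivative errors together, by testing the normal equations once. Define $\mathbf g$, $\boldsymbol\xi\in\mathbb R^N$, and $\mathbf y\in\mathbb R^N$ by

$$
\mathbf g=\nabla H-\Pi_{\mathbb V}\nabla H,\qquad
\Phi\boldsymbol\xi=\nabla\widetilde H-\Pi_{\mathbb V}\nabla H,\qquad
\mathbf y=\frac1K\sum_{k=1}^K\Phi_k^\top\mathbf g(\mathbf x_k).
$$

Since $\mathbf g\perp\mathbb V$, the independent summands of $\mathbf y$ have mean zero. By (3.2),

$$
\mathbb E|\mathbf y|^2=\frac1K\int_D|\Phi^\top\mathbf g|^2\,d\omega\le\frac\kappa K\|\mathbf g\|_\omega^2 . \tag{A.1}
$$

By (2.1), the residual of (3.1) at $\mathbf x_k$ is $\mathbf g(\mathbf x_k)+\mathbf J\boldsymbol\tau_k-\Phi_k\boldsymbol\xi$. The normal equations make the vector of residuals orthogonal to $(\Phi_k\boldsymbol\xi)_{k=1}^K$. With $q=(\boldsymbol\xi^\top\mathbf A\boldsymbol\xi)^{1/2}$, this orthogonality and the Cauchy–Schwarz inequality give

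$$
q^2=\frac1K\sum_{k=1}^K|\Phi_k\boldsymbol\xi|^2
=\boldsymbol\xi\cdot\mathbf y+\frac1K\sum_{k=1}^K\Phi_k\boldsymbol\xi\cdot\mathbf J\boldsymbol\tau_k
\le|\boldsymbol\xi|\,|\mathbf y|+q\,\tau_\infty .
$$

Outside $\mathcal B$ we have $|\boldsymbol\xi|\le\sqrt2\,q$. Thus $q\le\sqrt2\,|\mathbf y|+\tau_\infty$, and

$$
|\boldsymbol\xi|^2\le2q^2\le8|\mathbf y|^2+4\tau_\infty^2 . \tag{A.2}
$$

The map $\mathbf T_L$ is the nearest-point projection onto the ball of radius $L$. It is therefore nonexpansive, and it fixes $\nabla H(\mathbf x)$ for $\omega$-almost every $\mathbf x$. The squared error after truncation is consequently at most

$$
\|\nabla H-\nabla\widetilde H\|_\omega^2=\|\mathbf g\|_\omega^2+|\boldsymbol\xi|^2,
$$

and it is also at most $4L^2$. Using the first bound with (A.2) outside $\mathcal B$, and the second on $\mathcal B$, we obtain

$$
\big\|\nabla H-\mathbf T_L(\nabla\widetilde H)\big\|_\omega^2
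\le\|\mathbf g\|_\omega^2+8|\mathbf y|^2+4\tau_\infty^2+4L^2\mathbf 1_{\mathcal B}.
$$

Taking expectations and applying (A.1) and Lemma 3.1 proves (3.4).

Finally, $3\log(3/2)-1=0.216\ldots<1/4$, so $8\lambda<1/(1+r)$. Under (3.5) we therefore have $\kappa/K\le\lambda/\log K$ and, since $N<K$,

$$
Ne^{-K/(8\kappa)}\le K^{1-1/(8\lambda)}\le K^{-r}.
$$

This proves (3.6). $\square$
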